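# Partial Identification of Latent Preference Types from Complete Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Plackett–Luce models describe a population by $K$ preference types and an unrestricted distribution of weights on them. The types are used for interpretation, but existing error bounds for them vanish only as rankings grow long. We ask what infinitely many rankers, each giving one complete ranking of $n$ items, reveal about the subspace spanned by the types. For almost every utility matrix and every weight distribution with a density component, this subspace is not identified at any $n\ge K+2$. The ambiguity is nevertheless doubly exponentially small. Suppose that $K$ is fixed, the items have bounded i.i.d. utility vectors with a regular density, the weights are balanced, and $n$ is large. Then the identified set has radius at most $\exp(-e^{cn})$. The radius is at least $\exp(-2(n!)^3)$ if the weights have a density bounded below. In this setting $O(\log\log m)$ items suffice to estimate the subspace from $m$ rankers at the root-$m$ rate up to logarithms, and this number is necessary up to a factor of order $\log\log\log m$. Exact identification depends on arithmetic. It holds when the true utilities are rounded to $p$ binary digits, for $p$ large and at most $cn$. For weight densities bounded below, it fails with high probability once $p\ge6\log_2 n!$.

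## 1 Introduction

Rankings are collected in elections, consumer surveys and evaluations of language models, often with a single ranking from each respondent. Shi (2026) models such data by a latent preference simplex embedding (LPSE). Each ranker mixes $K$ utility vectors, the preference types, and draws a Plackett–Luce (PL) ranking from the mixed utilities. New rankings are generated by learning the distribution of the weights. The fitted types are then read as tastes in sushi or as voting patterns.

This reading needs the data to determine the types. The identifiability result of Shi (2026) treats each ranker's weights as a parameter, so it starts from the individual ranking laws. With one ranking per ranker, only the mixture of these laws can be learned. For complete rankings and fixed $K$, the error bound in that paper has order $\sqrt{(1/n+1/m)\log(mn)}$. It does not vanish as the number $m$ of rankers grows, although the applications have thousands of rankers and only five or ten items.

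Formally, let $H\in\mathbb R^{n\times K}$ have the types as columns, and let $\mu$ be a distribution on the simplex $\Delta^{K-1}$. We observe $m$ independent complete rankings from
$$\mathbb P_{H,\mu}=\int \mathrm{PL}(H\pi)\,\mu(d\pi),$$
with $H$ and $\mu$ both unknown. Our question is the following.

> *How precisely does a population of rankings of $n$ items determine its preference types?*

### 1.1 Identification through subset sums

The answer has two parts. For generic $H$, the $n!$ ranking probabilities are linearly independent functions of $\pi$. Reweighting the population can therefore hide any sufficiently small change in $H$.

However, the change must be extremely small. A ranking contains comparisons of disjoint pairs of items. The probabilities of their joint outcomes are values of one Laplace transform, taken at the signed sums of the pairs' utility differences. For random items, these sums fill a cube at resolution $e^{-cn}$. Such a net controls polynomials of exponentially large degree, and these approximate a Laplace transform with doubly exponentially small error. Two sign patterns with nearly equal sums then force nearly the same linear relation on every competing model. For rounded utilities the sums coincide exactly, and the error disappears.

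### 1.2 Related work

Analyses of low-rank ranking models, such as Negahban et al. (2018) and Shi (2026), estimate each ranker's utilities and need a growing amount of data per ranker. Their bounds require the amount to be polynomial in $1/\varepsilon$ for accuracy $\varepsilon$. Under our assumptions, rankings of $O(\log\log(1/\varepsilon))$ items suffice for the subspace.

Identifiability results for PL mixtures concern finitely many components (Zhao et al., 2016; Zhang et al., 2022). Fox et al. (2012) and Ge et al. (2026) identify continuous populations from known item features that vary over a continuum. Chang et al. (2022) ask which given features let mixed logit approximate all random utility models. Scheid et al. (2026) study identified sets for functionals of the mixing law. Here the items are finite in number and their features are unknown.

The closest ideas come from panel data and item response theory. That a full-rank mixing kernel obstructs identification is familiar from Chamberlain (2010) and Bonhomme (2012). We verify this property for rankings and quantify it. Chernozhukov et al. (2013) obtain bounds on average effects that shrink exponentially in the number of periods, and Dhaene and Weidner (2023) construct approximate moment conditions when exact ones are unavailable. We know of no earlier doubly exponential bound on an identified set in these models.

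We borrow several tools. The Laplace transform representation of logistic response patterns goes back to Cressie and Holland (1983). Verhelst and Glas (1995) use *known* integer slopes to eliminate a latent trait, whereas our competing models need not be rounded. The exponential density of random subset sums is due to Lueker (1998), and our lattice version uses the Fourier method of Borgs et al. (2001). We also use the halving argument of Hyers (1941) for almost additive maps.

### 1.3 Notations

We fix $K\ge2$, $B\ge2$ and $0<\kappa\le 1/(2K(K+1))$. The columns of $H$ are $h_1,\dots,h_K$, and its rows are $x_1,\dots,x_n\in\mathbb R^K$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The uniform distribution on $\Delta^{K-1}$ is $\lambda$, and $\sigma(t)=1/(1+e^{-t})$. Rounding to $p$ binary digits is $[x]_p=2^{-p}\lfloor2^px\rfloor$, applied entrywise, with $[x]_\infty=x$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $K,B,\kappa$ and the density in Assumption 1.

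## 2 Proposed method

### 2.1 The preference subspace and its identified set

For $q\in\mathbb R^n$, the law $\mathrm{PL}(q)$ gives the ranking $(i_1,\dots,i_n)$ probability
$$\prod_{t=1}^n\frac{e^{q_{i_t}}}{e^{q_{i_t}}+\dots+e^{q_{i_n}}}.\tag{1}$$
Equivalently, the items are sorted by $q_a$ plus independent standard Gumbel noise. Hence comparisons of disjoint pairs are independent, and $a\succ b$ has probability $\sigma(q_a-q_b)$.

The model $\mathcal M$ consists of all $(H,\mu)$ with $\|H\|_{\max}\le B$. The *preference subspace* is
$$\mathcal S(H)=\operatorname{span}\{h_1,\dots,h_K,\mathbf 1_n\}.$$
It is unchanged by centering the types or by enlarging the simplex. Let $d(H,H')$ be the operator norm of the difference between the orthogonal projections onto $\mathcal S(H)$ and $\mathcal S(H')$. The radius of the identified set is
$$\operatorname{rad}(H,\mu)=\sup\{d(H,H'):(H',\mu')\in\mathcal M,\ \mathbb P_{H',\mu'}=\mathbb P_{H,\mu}\}.$$

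### 2.2 Minimum-distance estimation from pair patterns

A *pair pattern* is an event $\{a_1\succ b_1,\dots,a_t\succ b_t\}$ involving $2t$ distinct items. Let $\delta(\mathbb P,\mathbb P')$ be the largest difference between the probabilities that two ranking laws give to a pair pattern. It is at most their total variation distance.

**Algorithm 1.**

1. Form the empirical law $\mathbb P_m$ of the rankings.
2. Choose $(\widehat H,\hat\mu)$ minimizing $\delta(\mathbb P_{H',\mu'},\mathbb P_m)$ over $\mathcal M$.
3. Output $\mathcal S(\widehat H)$.

*Remark 1.* A minimizer exists by compactness. The method estimates no individual weights and needs no pure rankers. We make no claim about its computational cost.

## 3 Theoretical properties

**Assumption 1 (Random items).** The vectors $X_1,X_2,\dots$ are i.i.d. in $[-B+1,B-1]^K$. Their density is bounded, and it is bounded away from zero on some ball.

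Let $H_n$ be the matrix with rows $X_1,\dots,X_n$.

**Assumption 2 (Balance).** $\int\pi\pi^\top\mu(d\pi)\succeq\kappa I_K$.

Assumption 2 is the population form of the balance condition of Shi (2026). Neither assumption is imposed on competing models.

We begin with the negative result. Call $H'$ *compatible* with $(H,\mu)$ if $\mathbb P_{H',\mu'}=\mathbb P_{H,\mu}$ for some distribution $\mu'$ with $\mu/2\le\mu'\le2\mu$.

**Theorem 1 (Failure of identification).**

(a) *Let $n\ge K+2$. For Lebesgue-almost every $H\in[-B,B]^{n\times K}$ and every $\mu$ with a nonzero absolutely continuous part, all $H'$ in a neighborhood of $H$ are compatible with $(H,\mu)$. In particular, $\operatorname{rad}(H,\mu)>0$.*

(b) *Suppose Assumption 1 holds, $n$ is large and $6\log_2n!\le p\le\infty$. With probability at least $1-1/n!$, the matrix $H=[H_n]_p$ has the following property. For every $\mu\ge\kappa\lambda$, every $H'$ with $\|H'-H\|_{\max}\le\exp(-(n!)^3)$ is compatible with $(H,\mu)$, and*
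$$\operatorname{rad}(H,\mu)\ge\exp(-2(n!)^3).$$

*Remark 2.* Since $\mu'$ is within a factor of two of $\mu$, requiring pure rankers does not restore identification. Part (a) covers the dimensions $(n,K)=(10,4)$ and $(5,3)$ of the Sushi and APA analyses in Shi (2026).

Our main result is an inequality in the opposite direction.

**Theorem 2 (Stability of the preference subspace).** *Under Assumption 1 there are constants $c_0,C>0$, and almost surely finite $p_0,C_0$, for which the following holds. Let $p_0\le p\le c_0n$ be an integer, let $\|H-H_n\|_{\max}\le2^{-p}$, and let $\mu$ satisfy Assumption 2. For every $(H',\mu')\in\mathcal M$, with $\delta=\delta(\mathbb P_{H,\mu},\mathbb P_{H',\mu'})$,*
$$d(H,H')\le C_0\,\delta\log^C(e/\delta)+C_0\exp(-2^{p/8}).\tag{2}$$
*The first term is read as zero when $\delta=0$. If $H=[H_n]_p$, the last term can be omitted.*

Together, the two theorems answer our question for the subspace.

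**Theorem 3 (Size of the identified set).** *Under Assumption 1, almost surely for all large $n$, every $\mu$ satisfying Assumption 2 has*
$$\operatorname{rad}(H_n,\mu)\le\exp(-e^{cn}),\qquad \operatorname{rad}([H_n]_p,\mu)=0\quad\text{for }p_0\le p\le c_0n.$$
*If also $\mu\ge\kappa\lambda$, then $\operatorname{rad}(H_n,\mu)\ge\exp(-2(n!)^3)$.*

We next turn to finitely many rankers. Let $\mathcal C_n$ be the class of $(H,\mu)$ with $\|H-H_n\|_{\max}\le2^{-\lfloor c_0n\rfloor}$ and $\mu$ satisfying Assumption 2.

**Theorem 4 (Number of items needed).** *Under Assumption 1, almost surely there is a finite $C_0$ such that the following hold for all large $n$ and all $m\ge3$.*

(a) *For every $(H,\mu)\in\mathcal C_n$, with probability at least $1-1/m$ over the rankings, Algorithm 1 satisfies*
$$d(H,\widehat H)\le C_0(\log m)^C\sqrt{\frac{\log n}{m}}+\exp(-e^{cn}).$$

(b) *For every estimator there is $(H,\mu)\in\mathcal C_n$ under which its error is at least $\exp(-2(n!)^3)$ with probability at least $1/2$.*

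*Remark 3.* The last term in (a) is at most $1/m$ once $n\ge C\log\log m$. By (b), no estimator attains any polynomial rate in $m$ when $n\le c\log\log m/\log\log\log m$.

Finally, we consider the population and the simplex inside the subspace. We measure utility vectors in the seminorm $\max_{a,b}|q_a-q_b|$, and write $W_1$ for the corresponding Wasserstein distance.

**Theorem 5 (The population and the simplex).** *Under Assumption 1, almost surely for all large $n$, the following hold for every $(H,\mu)\in\mathcal C_n$.*

(a) *If $(H',\mu')\in\mathcal M$ has the same ranking law, then the laws of $H\pi$ and $H'\pi'$ are within $e^{-cn}$ in $W_1$. If, in addition, $\mu$ and $\mu'$ give mass at least $\kappa$ to each vertex, then $\operatorname{conv}(h_1,\dots,h_K)$ and $\operatorname{conv}(h'_1,\dots,h'_K)$ are within $e^{-cn}/\kappa$ in Hausdorff distance.*

(b) *If $\mu\ge\kappa\lambda$, then some $(H,\mu')$ has the same ranking law and a utility law at $W_1$ distance at least $c\,(n!)^{-1/(K-1)}$.*

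All proofs are in the supplementary material below.

## 4 Discussion

For generic utilities and continuous populations, no number of rankers identifies the preference subspace. For random items and balanced populations, however, the ambiguity is doubly exponentially small in $n$. The utility distribution is determined to singly exponential accuracy.

Our upper and lower bounds differ by a factor $\log n$ in the top exponent. The upper bounds use the exponentially many outcomes of disjoint pairs, while the lower bounds count all $n!$ rankings. We do not know which order is correct. The positive results are asymptotic in $n$ and give no numerical guarantee for five or ten items. They also require complete rankings, whereas Theorem 1 applies to top-$L$ lists as well.

# Supplementary material

## A Proof of Theorem 1

Put $M=n!$ and regard $\mathrm{PL}(q)$ as a vector in $\mathbb R^M$. The logarithm of (1) is $2n$-Lipschitz in $\|\cdot\|_\infty$, so
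$$\|\mathrm{PL}(q)-\mathrm{PL}(q')\|_1\le2n\|q-q'\|_\infty.\tag{3}$$

**Step 1: a nonzero determinant.** Let $\phi_R(w)$ be the probability (1) of ranking $R$, as a rational function of $w=(e^{q_a})_a$. These $M$ functions are linearly independent. Indeed, $\mathrm{PL}(q)$ tends to the point mass at any chosen ranking when the utility gaps in that order tend to infinity.

Choose $b\in\mathbb R^n$ with rationally independent coordinates. Distinct monomials in $w=e^{tb}$ are distinct exponentials in $t$. Clearing denominators shows that the functions $t\mapsto\phi_R(e^{tb})$ remain linearly independent. They are analytic, so their Wronskian is nonzero at some $t_0$. Hence $\det[\phi_R(e^{(t_0+ih)b})]_{0\le i<M,\,R}\ne0$ for small $h>0$. Consequently, with entrywise products and powers,
$$\mathcal D(y,z)=\det[\phi_R(y^{M-i}z^i)]_{0\le i<M,\,R}$$
is not identically zero.

Let $\Omega(w)=\prod_{\emptyset\ne S\subseteq[n]}\sum_{a\in S}w_a$. Each $\Omega\phi_R$ is an integer polynomial of degree less than $2^n$. Thus
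$$F(y,z)=\mathcal D(y,z)\prod_{i<M}\Omega(y^{M-i}z^i)$$
is a nonzero integer polynomial in $2n$ variables, of degree at most $m_0=2^nM^2$.

Given $H$, set $y=e^{h_1/M}$, $z=e^{h_2/M}$ and $\pi_i=(1-i/M)e_1+(i/M)e_2$. Then $\mathcal D(y,z)$ is the determinant of the matrix with rows $\mathrm{PL}(H\pi_i)$. It is nonzero for almost every $H$.

**Step 2: reweighting.** Let $\mathsf G(H')=\int\mathrm{PL}(H'\pi)\mathrm{PL}(H'\pi)^\top\mu(d\pi)$. Suppose $\|H'-H\|_{\max}\le r$ and
$$\mathsf G(H')\succeq4nr\,I.\tag{4}$$
Define
$$\gamma=\mathsf G(H')^{-1}(\mathbb P_{H,\mu}-\mathbb P_{H',\mu}),\qquad \mu'(d\pi)=\{1+\gamma\cdot\mathrm{PL}(H'\pi)\}\,\mu(d\pi).$$
By (3), $\|\gamma\|\le1/2$, so $\mu/2\le\mu'\le2\mu$. By construction, $\mathbb P_{H',\mu'}=\mathbb P_{H,\mu}$. Summing over rankings shows that $\mu'$ has mass one. Thus $H'$ is compatible.

If $n\ge K+2$, take a unit vector $v\perp\mathcal S(H)$ and replace $h_1$ by $h_1+rv$. Provided the resulting $H'$ has entries in $[-B,B]$, we get
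$$d(H,H')\ge r/(B\sqrt n).\tag{5}$$

If $\mathcal D\ne0$, every nontrivial combination $\gamma\cdot\mathrm{PL}(H\pi)$ is a nonzero analytic function of $\pi$, and so vanishes only on a $\lambda$-null set. In part (a) this gives $\mathsf G(H)\succ0$. By continuity, (4) holds for small $r$, which proves (a).

**Step 3: a quantitative bound.** Suppose the $2n$ variables are independent and each falls in any interval of length $2t\le2$ with probability at most $\beta$. Then
$$\Pr(|F|<t^{2nm_0})\le2nm_0\beta.$$
To see this, factor $F$ in its last variable. Its modulus is at least $t^{m_0}$ times that of the leading coefficient, unless this variable is within $t$ of the real part of a root. Now apply induction to the leading coefficient. The induction ends at a nonzero integer.

If the unrounded entries of $H$ were independent and uniform on $[-B,B]$, we could take $\beta=C(Mt+2^{-p})$. Under Assumption 1, probabilities are at most $C^n$ times their uniform values. Taking $t=M^{-7}$ shows that $|F|\ge M^{-14nm_0}$ with probability at least $1-1/M$, for large $n$.

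On this event we use $\Omega\le(ne^B)^{2^n}$, and the fact that an $M\times M$ stochastic matrix has norm at most $\sqrt M$. They show that, for large $n$, every unit vector $\gamma$ satisfies
$$\max_i|\gamma\cdot\mathrm{PL}(H\pi_i)|\ge s:=\exp(-M^{5/2}).$$
Let $r=\exp(-M^3)$ and $\|H'-H\|_{\max}\le r$. By (3), $|\gamma\cdot\mathrm{PL}(H'\pi)|\ge s/2$ whenever $\pi$ is within $s/(8nB)$ in $\ell_1$ of the maximizing $\pi_i$. This set has $\lambda$-measure at least $(s/(16nB))^{K-1}$. Hence
$$\mathsf G(H')\succeq\kappa(s/2)^2(s/(16nB))^{K-1}I,$$
which implies (4) for large $n$. Together with (5), this proves (b). ∎

## B Anchors and a coarse bound

In Sections B–D, the matrix $H$, the integer $p$, the law $\mu$, the competitor $(H',\mu')$ and $\delta$ are as in Theorem 2. The thresholds meant by "large" may depend on the item sequence. Constants may not.

Let $\mathcal B$ be a ball on which the item density is at least $f_0>0$. Fix $K+1$ affinely independent interior points of $\mathcal B$, none equal to its center. Let the *anchors* $a_0,\dots,a_K$ be the first items within a small fixed distance of these points. For large $p$, every $K\times K$ matrix $V$ satisfies
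$$\|V\|\lesssim\max_i\|V(x_{a_i}-x_{a_0})\|.\tag{6}$$
The same holds with the rows $[X_a]_l$ in place of $x_a$, for large $l$.

Define $A$ by $x'_{a_i}-x'_{a_0}=A(x_{a_i}-x_{a_0})$. Then $\|A\|\lesssim1$. Let $\nu$ be the law of $\theta=A^\top\pi'$ for $\pi'\sim\mu'$. Both $\mu$ and $\nu$ are supported in a fixed cube $\Theta=[-C,C]^K$, with $C\ge1$. When $A$ is invertible, put
$$u_a=A^{-1}(x'_a-x'_{a_0})-(x_a-x_{a_0}),\qquad\varepsilon=\max_a\|u_a\|.$$
Then $u_a=0$ at the anchors. Up to a common shift, the competitor's utilities are $\theta\cdot(x_a+u_a)$.

**Lemma 1.** *For every $\varepsilon_0>0$ there is $\delta_0>0$ such that, if $p$ and $n$ are large and $\delta\le\delta_0$, then $A$ is invertible and $\varepsilon\le\varepsilon_0$.*

*Proof.* Fix a large integer $J$. For $j\le J$, put $\alpha_j=x_{2j-1}-x_{2j}$ and $\alpha_j'=x'_{2j-1}-x'_{2j}$. By the law of large numbers, $\Sigma=J^{-1}\sum_j\alpha_j\alpha_j^\top\succeq cI$. Put
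$$T=\Sigma^{-1}J^{-1}\sum_j\alpha_j\alpha_j'^\top,\qquad\beta^2=J^{-1/2}+2^J\delta.$$
Then $\|T\|\lesssim1$, and we may make $\beta$ as small as we wish.

Fix items $a\ne b$. Let $Y_j$ and $Y_{ab}$ indicate $2j-1\succ2j$ and $a\succ b$, with primes for the competitor. Couple the two models, including their weights, so that $Y_{ab}$ and all $Y_j$ whose pairs avoid $a,b$ agree with their primed versions. This can be arranged except with probability $2^{J+1}\delta$.

With $t_j=\pi\cdot\alpha_j$ and $t'_j=\pi'\cdot\alpha'_j$, we have
$$\frac1J\sum_j(t_j-t_j')^2\lesssim\frac1J\sum_j(t_j-t_j')\big\{[\sigma(t_j)-Y_j]+[Y_j-Y_j']+[Y_j'-\sigma(t_j')]\big\}.$$
The contribution of the first bracket is at most
$$\Big\|J^{-1}\sum_j\alpha_j[\sigma(t_j)-Y_j]\Big\|+\Big\|J^{-1}\sum_j\alpha'_j[\sigma(t_j)-Y_j]\Big\|.$$
By conditional independence, this has expectation $O(J^{-1/2})$. The third bracket is handled in the same way. The second contributes $O(1/J+2^J\delta)$ in expectation. Since $\Sigma(\pi-T\pi')=J^{-1}\sum_j\alpha_j(t_j-t'_j)$, we obtain
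$$\mathbb E\|\pi-T\pi'\|^2\lesssim\beta^2.$$
Assumption 2 now gives $\|T^\top v\|\ge\sqrt\kappa-C\beta$ for every unit vector $v$. Hence $\|T^{-1}\|\lesssim1$.

Put $\alpha=x_a-x_b$ and $\tilde\alpha=T^{-\top}(x'_a-x'_b)$. We have
$$\mathbb E\big[\pi\{Y_{ab}-\sigma(\pi\cdot\alpha)\}\big]=0,\qquad\mathbb E\big[T\pi'\{Y'_{ab}-\sigma(T\pi'\cdot\tilde\alpha)\}\big]=0.$$
Replacing $(T\pi',Y'_{ab})$ by $(\pi,Y_{ab})$ in the second identity costs $O(\beta)$. Therefore
$$\big\|\mathbb E\big[\pi\{\sigma(\pi\cdot\alpha)-\sigma(\pi\cdot\tilde\alpha)\}\big]\big\|\lesssim\beta.$$
Taking the inner product with $\alpha-\tilde\alpha$ and using Assumption 2 gives $\|\alpha-\tilde\alpha\|\lesssim\beta$.

Thus $x'_a-x'_b=T^\top(x_a-x_b)+O(\beta)$ for all $a,b$. By (6), $\|A-T^\top\|\lesssim\beta$. It follows that $A$ is invertible and $\varepsilon\lesssim\beta$. ∎

## C Signed sums of random pairs

At *level* $l$, write $\bar x_a=[X_a]_l$. For a pair $j=(a,b)$, write $\bar\alpha_j=\bar x_a-\bar x_b$. A group $G$ of disjoint pairs is *complete at level $l$* if the sums
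$$\tfrac12\sum_{j\in G}z_j\bar\alpha_j,\qquad z\in\{\pm1\}^G,$$
include every point of the coset $\frac12\sum_{j\in G}\bar\alpha_j+2^{-l}\mathbb Z^K$ that lies in $[-8B,8B]^K$.

**Lemma 2.** *There is an integer $C_1$, depending only on $K$, with the following property. For every sufficiently small power of two $\rho$ there is $c_0>0$ such that, almost surely for all large $l$ and all $n\ge l/c_0$, the first $n$ items contain six disjoint groups of $k=C_1l$ pairs that are complete at level $l$. These groups avoid the anchors, and all their vectors $X_a$ lie in one cube of side $\rho$.*

*Proof.* Take a dyadic cube of side $\rho$ containing the center of $\mathcal B$. It lies in $\mathcal B$ and contains no anchor. Mark each item in this cube with probability $f_0$ divided by the density at its position. Marked items are i.i.d. uniform on the cube and have frequency $f_0\rho^K$.

Form the six groups from the first $12k$ marked items. For large $l$ they are among the first $l/c_0$ items, where $c_0=f_0\rho^K/(24C_1)$. By the Borel–Cantelli lemma, it suffices to show that one group fails to be complete with probability summable in $l$.

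In this proof only, $\pi$ denotes the circle constant, and constants other than $c_1,C_1$ may depend on $\rho$. Let $N=\rho2^l\ge2$ and $Z_j=2^l\bar\alpha_j$. Each $Z_j$ is the difference of two independent uniform points of $\{0,\dots,N-1\}^K$. Let $2^{-l}y$ be a target point in the coset. By Fourier inversion, the number of sign vectors that reach it is a positive multiple of
$$\int_{[-\pi,\pi]^K}\cos(\xi\cdot y)\prod_{j=1}^k\cos(\xi\cdot Z_j/2)\,d\xi.\tag{7}$$

Put $t_0=2^{-l}/(8B)$. On $\{\|\xi\|_1\le t_0\}$, all factors are positive. On $\{\|\xi\|_1\le t_0/k\}$, the integrand is at least $1/4$. So the region $\{\|\xi\|_1\le t_0\}$ contributes at least $c\,2^{-lK}k^{-K}$.

For $|t|\le\pi$, we have
$$\Big|N^{-1}\sum_{s<N}e^{ist}\Big|^2\le1-c\min(1,N^2t^2)$$
with an absolute constant. For $|t|\le\pi/N$ this follows from $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Otherwise, the left side is at most $(N\sin(\pi/2N))^{-2}\le1/2$. Since $\cos^2(x/2)=(1+\cos x)/2$, the Cauchy–Schwarz inequality gives an absolute $c_1>0$ with
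$$\mathbb E\prod_j|\cos(\xi\cdot Z_j/2)|\le\exp\{-c_1k\min(1,N^2\|\xi\|_\infty^2)\}.$$

Choose $C_1\ge2K/c_1$. The integral of this bound over $\{\|\xi\|_\infty\ge1/N\}$ is at most $(2\pi)^K2^{-lK}e^{-c_1k/2}$. Its integral over $\{\|\xi\|_\infty<1/N,\ \|\xi\|_1>t_0\}$ is at most
$$(2/N)^K\exp\{-c_1k\rho^2/(8BK)^2\}.$$
Both are $O(2^{-lK}e^{-ck})$, and neither involves $y$. By Markov's inequality, (7) is positive for all targets simultaneously, except with probability $O(k^Ke^{-ck})$. ∎

We now fix $\rho$, and with it $c_0$. Because $C_1$ does not depend on $\rho$, and $\operatorname{sech}t\ge e^{-t^2/2}$, we can choose $\rho$ so small that
$$\prod_{j=1}^{3k}\operatorname{sech}(\theta\cdot\alpha_j/2)\ge2^{-l/64}\qquad\text{whenever }\theta\in\Theta\text{ and }\|\alpha_j\|_\infty\le2\rho.\tag{8}$$

## D A contraction inequality

Put $D_l=\lceil2^{l/8}\rceil$.

**Lemma 3.** *Let $l\le p$ be large. Suppose $A$ is invertible and $\varepsilon,\delta\le e^{-D_l/2}$. Put $\eta=\max_a\|x_a-\bar x_a\|_\infty$, so that $\eta\le2^{1-l}$. Then*
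$$\varepsilon\le2^{Cl}\delta+2^{l/3}\eta\,(\varepsilon+e^{-D_l}).$$

*Proof.* Write $D=D_l$ and $k=C_1l$. Split the six groups of Lemma 2 into two triples, and fix one triple $G_1,G_2,G_3$. Take any item $a\neq a_0$ outside this triple, and add the pair $*=(a,a_0)$. This gives a set $I$ of $3k+1$ disjoint pairs.

For $j=(b,b')\in I$, put $\alpha_j=x_b-x_{b'}$ and $v_j=u_b-u_{b'}$. For a sign vector $z$ on any subset of $I$, put $\alpha(z)=\frac12\sum_jz_j\alpha_j$. Define $\bar\alpha(z)$ and $v(z)$ in the same way. Then
$$\|\alpha(z)-\bar\alpha(z)\|\lesssim k\eta,\qquad\|v(z)\|\lesssim k\varepsilon.$$

Define
$$\omega(\theta)=\prod_{j\in I}\operatorname{sech}\frac{\theta\cdot\alpha_j}2,\qquad\tilde\omega(\theta)=\prod_{j\in I}\operatorname{sech}\frac{\theta\cdot(\alpha_j+v_j)}2,$$
$$L(w)=\int e^{\theta\cdot w}\omega\,d\mu,\qquad\tilde L(w)=\int e^{\theta\cdot w}\tilde\omega\,d\nu,\qquad g=\tilde L-L.$$
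Since $\sigma(\pm t)=e^{\pm t/2}/(2\cosh(t/2))$, the pair pattern $z\in\{\pm1\}^I$ has probability $2^{-|I|}L(\alpha(z))$ in the true model. Under the competitor, it has probability $2^{-|I|}\tilde L(\alpha(z)+v(z))$. Hence
$$|\tilde L(\alpha(z)+v(z))-L(\alpha(z))|\le2\cdot8^k\delta.\tag{9}$$

Let $W=[-6B,6B]^K$. The first and second derivatives of $L$ and $\tilde L$ are $O(1)$ on the unit neighborhood of $W$. By (8), $\omega\gtrsim2^{-l/64}$ on $\Theta$.

**Step 1: the two transforms are close.** By completeness, every point of $W$ is within $O(k2^{-l})$ of a point $\alpha(z)\in W$. At these points, (9) gives $|g|\lesssim k\varepsilon+8^k\delta$.

Let $P$ be the Taylor polynomial of $g$ at zero of degree $D$. The exponential series gives $\sup_W|\partial^\beta(g-P)|\le e^{-D}$ for all multi-indices with $|\beta|\le\sqrt D$, when $D$ is large. Markov's polynomial inequality, applied along coordinate lines, gives
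$$\sup_W|\partial^\beta P|\le D^{2|\beta|}\sup_W|P|.$$
Since $D^2k2^{-l}\to0$, its case $|\beta|=1$ shows that $\sup_W|P|$ is at most twice the maximum of $|P|$ over the points $\alpha(z)\in W$. Therefore
$$\sup_W|\partial^\beta g|\lesssim D^{2|\beta|}(k\varepsilon+8^k\delta+e^{-D}),\qquad|\beta|\le\sqrt D.\tag{10}$$
Put $\Gamma=D^2(k\varepsilon+8^k\delta+e^{-D})$. Our hypotheses imply $\Gamma\le2^{-l}$ for large $l$.

**Step 2: equal sums have nearly equal residuals.** Let $z_1,z_2$ be sign vectors on $I\setminus G_3$ with
$$\bar\alpha(z_1)=\bar\alpha(z_2)=w_0\in[-4B,4B]^K.$$
We claim that $y=v(z_1)-v(z_2)$ satisfies
$$\|y\|\le\tau:=C\,2^{l/64}(8^k\delta+k\eta\Gamma).\tag{11}$$

Assume $y\ne0$, put $\hat y=y/\|y\|$, and let $t\in\{0,1\}$. Extend both sign vectors by one sign vector on $G_3$ whose rounded sum is within $O(2^{-l})$ of $t\hat y$. Let $w_i$ and $y_i$ be the values of $\alpha$ and $v$ at the two extensions. Then $w_i\in W$, and
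$$w_1=w_0+t\hat y+O(k2^{-l}),\qquad\|w_1-w_2\|\lesssim k\eta,\qquad y_1-y_2=y.$$

The function $\Psi(w)=\tilde L(w+y_2)-L(w)$ has gradient $O(\Gamma)$ on $W$, by (10). By (9), $|\Psi(w_2)|\le2\cdot8^k\delta$. Hence $|\Psi(w_1)|\lesssim8^k\delta+k\eta\Gamma$. Applying (9) to the first extension as well, we get
$$|\tilde L(w_1+y_1)-\tilde L(w_1+y_2)|\lesssim8^k\delta+k\eta\Gamma.$$
By (10), the difference on the left equals $\nabla L(w_0+t\hat y)\cdot y+O(k2^{-l}\|y\|)$.

On the other hand, Assumption 2 gives
$$\{\nabla L(w_0+\hat y)-\nabla L(w_0)\}\cdot\hat y=\int(\pi\cdot\hat y)(e^{\pi\cdot\hat y}-1)e^{\pi\cdot w_0}\omega\,d\mu\gtrsim2^{-l/64}.$$
Subtracting the cases $t=1$ and $t=0$ yields
$$2^{-l/64}\|y\|\lesssim8^k\delta+k\eta\Gamma+k2^{-l}\|y\|.$$
The last term is absorbed for large $l$, which proves (11).

**Step 3: the residuals are nearly linear.** Let $\Lambda=2^{-l}\mathbb Z^K\cap[-2B,2B]^K$. For $i=1,2$, fix a point $o_i$ in the coset of $G_i$ with $\|o_i\|_\infty\le2^{-l}$. For $s\in\Lambda$, choose a sign vector $z^i(s)$ on $G_i$ with rounded sum $o_i+s$. Put
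$$\xi_i(s)=v(z^i(s))-v(z^i(0)).$$
These choices do not involve the item $a$.

For $s,t,s+t\in\Lambda$, the sign vectors $(z^1(s),z^2(t))$ and $(z^1(s+t),z^2(0))$ have the same rounded sum. Giving $*$ the same sign in both and applying (11), we find
$$\|\xi_1(s)+\xi_2(t)-\xi_1(s+t)\|\le\tau.$$
The case $s=0$ gives $\|\xi_2(t)-\xi_1(t)\|\le\tau$. Thus $\xi=\xi_1$ satisfies
$$\|\xi(s)+\xi(t)-\xi(s+t)\|\le2\tau.\tag{12}$$

Define a matrix $V$ by $Ve_i=\xi(e_i)$. Induction on $j$, using (12) with $s=t$, gives
$$\|\xi(2^{-j}e_i)-2^{-j}Ve_i\|\le2\tau,\qquad0\le j\le l.$$
Also $\|\xi(s)+\xi(-s)\|\le2\tau$. Each $s\in\Lambda$ is a sum of $O(l)$ vectors $\pm2^{-j}e_i$ with all partial sums in $\Lambda$. Hence $\|\xi(s)-Vs\|\lesssim l\tau$ on $\Lambda$.

Changing the sign of $*$ from $-1$ to $+1$ adds $\bar\alpha_*\in\Lambda$ to the rounded sum, and adds $v_*=u_a$ to the residual sum. Replacing $z^1(0)$ by $z^1(\bar\alpha_*)$ changes the rounded sum by the same amount. So (11) gives $\|u_a-\xi(\bar\alpha_*)\|\le\tau$, and therefore
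$$\|u_a-V(\bar x_a-\bar x_{a_0})\|\lesssim l\tau$$
for every item $a$ outside the triple.

These items include the anchors, where $u_a=0$. By (6), $\|V\|\lesssim l\tau$. Thus $\|u_a\|\lesssim l\tau$ outside the triple. Every item lies outside one of the two triples, so $\varepsilon\lesssim l\tau$. The lemma follows from $k=C_1l$, $D^2\lesssim2^{l/4}$ and $1/4+1/64<1/3$. ∎

## E Proofs of Theorems 2–5

**Proof of Theorem 2.** Take $\varepsilon_0$ small, and take $\delta_0$ from Lemma 1. If $\delta>\delta_0$, the result holds with a large $C_0$, since $d\le1$.

Otherwise $A$ is invertible and $\varepsilon\le\varepsilon_0$. Let $U$ be the matrix with rows $u_a$. Then $\mathcal S(H')=\mathcal S(H+U)$ and $\|U\|\le\sqrt n\,\varepsilon$. By the law of large numbers, the smallest singular value of $[H,\mathbf 1_n]$ is at least $c\sqrt n$. Hence $d(H,H')\lesssim\varepsilon$.

It remains to bound $\varepsilon$, and we may assume $\varepsilon>\delta$. Let $l$ be the least positive integer such that $e^{-D_l}\le\varepsilon$ or $l=p$. It is large when $\varepsilon_0$ is small and $p_0$ is large. By minimality,
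$$\delta<\varepsilon<e^{-D_{l-1}}\le e^{-D_l/2}.$$
So Lemma 3 applies, and $2^{l/8}\le2\log(1/\varepsilon)$.

- If $e^{-D_l}\le\varepsilon$, Lemma 3 gives $\varepsilon\le2^{Cl}\delta+\varepsilon/2$. Hence $\delta>0$ and $\varepsilon\lesssim\delta\log^{C}(1/\delta)$.
- Otherwise $l=p$ and $\varepsilon<e^{-D_p}\le\exp(-2^{p/8})$.

This proves (2). If $H=[H_n]_p$, then $\eta=0$ in the second case. Lemma 3 then gives $\varepsilon\le2^{Cl}\delta$, so the bound of the first case holds again. ∎

**Proof of Theorem 3.** Apply Theorem 2 with $\delta=0$, taking $p=\lfloor c_0n\rfloor$ for the first bound. The lower bound follows from Theorem 1(b) with $p=\infty$ and the Borel–Cantelli lemma. ∎

**Proof of Theorem 4.** (a) A pattern with $t$ pairs has probability at most $\sigma(2B)^t$. This is at most $1/m$ for some $t_0\lesssim\log m$. There are at most $t_0n^{2t_0}$ patterns with at most $t_0$ pairs. Every longer pattern is contained in one with exactly $t_0$ pairs. Hoeffding's inequality and a union bound therefore give
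$$\delta(\mathbb P_m,\mathbb P_{H,\mu})\lesssim\sqrt{\frac{\log m\,\log(mn)}{m}}$$
with probability at least $1-1/m$. The fitted law is within twice this distance of the true law. Now apply Theorem 2 with $p=\lfloor c_0n\rfloor$.

(b) Take $H=H_n$ and $\mu=\lambda$, and take $(H',\mu')$ as in (5) with $r=\exp(-(n!)^3)$. This is possible almost surely for all large $n$. We have
$$\int\pi\pi^\top d\lambda\succeq\frac{I_K}{K(K+1)},\qquad\mu'\ge\lambda/2,$$
so both models belong to $\mathcal C_n$. They produce identically distributed data. By the triangle inequality, under one of them the error is at least $r/(2B\sqrt n)\ge r^2$ with probability at least $1/2$. ∎

**Proof of Theorem 5.** (a) Take $l=p=\lfloor c_0n\rfloor$, $D=D_l$ and $N=\lfloor\sqrt D\rfloor$. Since $\delta=0$, the proof of Theorem 2 gives $\varepsilon\le e^{-D}$. Use the notation of Lemma 3, with any admissible extra pair. By (10) at $w=0$,
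$$\Big|\int\theta^\beta(\tilde\omega\,d\nu-\omega\,d\mu)\Big|\le e^{-D/2},\qquad|\beta|\le N.$$

Let $f$ be 1-Lipschitz on $\Theta$ with $f(0)=0$. The function $\log\omega$ is $O(k)$-Lipschitz, and $\omega\gtrsim2^{-l/64}$. So the supremum norm and Lipschitz constant of $f/\omega$ are $O(k2^{l/64})$.

Jackson's theorem says that an $L_0$-Lipschitz function on a fixed cube is within $CL_0/N$ of a polynomial of degree at most $N$. Apply it to $f/\omega$. By Markov's polynomial inequality, the absolute coefficients of the approximating polynomial sum to at most $(N+1)^KN^{2N}=e^{o(D)}$ times its supremum norm. Also $|\tilde\omega-\omega|\lesssim k\varepsilon$ on $\Theta$. Hence
$$\Big|\int f\,d(\nu-\mu)\Big|\lesssim k2^{l/64}(N^{-1}+e^{-D/4})\lesssim2^{-l/32}.$$

By Kantorovich duality, $\mu$ and $\nu$ are within $O(2^{-l/32})$ in Euclidean Wasserstein distance. Since $H'\pi'$ equals $(H+U)\theta$ up to a common shift, the first claim follows.

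A vertex of either simplex that carries mass at least $\kappa$ is within $W_1/\kappa$ of the other simplex. The second claim follows by convexity.

(b) By Carathéodory's theorem, some $\mu'$ with at most $n!$ atoms satisfies $\mathbb P_{H,\mu'}=\mathbb P_{H,\mu}$. Balls of radius $c\,(n!)^{-1/(K-1)}$ around these atoms cover at most half of $\lambda$. So every coupling of $\mu$ and $\mu'$ moves mass at least $\kappa/2$ by at least this radius. By (6), the seminorm of $H(\pi-\pi')$ is at least $c\|\pi-\pi'\|$, which gives the bound. ∎
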